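# Superlinear subsets of the grid with no isosceles triangle of positive area

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many points can be chosen from the $n\times n$ grid so that no three of them span an isosceles triangle of positive area? A single row gives $n$ points, and experiments on the companion problem, in which flat triangles are forbidden too, point to linear growth. We show that one can choose $n(\log n)^c$ points, for an absolute constant $c>0$. The construction is a union of a few long parallel arithmetic progressions. An isosceles triangle in such a set gives a factorization of one of a short list of integers, and we arrange that none of these integers factors in the required way. Whether superlinear growth is possible when flat triangles are also forbidden remains open.

## 1 Introduction

The problem of avoiding isosceles triangles in $[n]^2$ comes in two versions. Let $f(n)$ be the largest size of a subset containing no distinct points $A,B,C$ with $|A-B|=|C-B|$. Let $g(n)$ be the largest size when only triangles of positive area are forbidden, so that equally spaced points on a line are allowed. Intersecting a set with a random translate of a Behrend set [1] shows that
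$$f(n)\le g(n)\le f(n)\exp\big(O(\sqrt{\log n})\big).$$

Is the answer linear in $n$? Charton, Ellenberg, Wagner and Williamson [2, Section 4.1] computed $f(n)$ for $n$ up to about $32$, found values close to $16n/9$, and used PatternBoost to search larger grids. A counting heuristic also suggests linear growth, for both versions. In a random set of $Kn$ points, a typical point is the apex of about $K^2\log n$ isosceles triangles, while its position carries only about $\log n$ bits of freedom.

For triangles of positive area, this prediction is wrong.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all large $n$,*
$$g(n)\ge n(\log n)^c .$$
*More precisely, $[n]^2$ has a subset of at least this size which is a union of at most $\log n$ arithmetic progressions on distinct parallel lines, and in which any three distinct points with $|A-B|=|C-B|$ belong to the same progression.*

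The proof gives $c=1/20000$, which we have not tried to optimize. It does not show that $f(n)/n$ is unbounded, and Section 4 explains why. It does show that any proof of $f(n)=O(n)$ would have to use flat triangles.

### Related works

*The problem* goes back to Erdős [5], who speculated that even $n^{1+\varepsilon}$ points might be possible; see [8] for the history. The positive-area version was studied by Wu [12]. Ellenberg and Jain [4] met the other version in work on ordinal embedding.

*Lower bounds* for $f$ include $n/\sqrt{\log n}$ by the deletion method [2] and $n\sqrt{\log\log n/\log n}$ by Song [10], up to constant factors. The closest earlier work is that of Korsky [8], who proved $f(n)\ge cn$ by a recursion along lines modulo primes, and who lists the unboundedness of $f(n)/n$ as open. We know of no earlier superlinear construction for either version. In the other direction, Croot, Mao, Pohoata, Sheffer and Yip [3] proved $f(n)\le n^2\exp(-c\log n/\log\log n)$ for large $n$.

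*Our tools* are classical: Behrend's sets, the deletion method and Brun's pure sieve. We also use the fact that an elliptic paraboloid over a finite field has no three collinear points, which Pór and Wood [9] applied to the three-dimensional grid. Károlyi and Solymosi [6] and Korsky [8] used vectors of Gaussian integers to avoid a single shape, the isosceles right triangle. Step 2 below is a relative of their constructions that handles many shapes at once.

## 2 A simple illustrative problem: a few rows

Given lattice points $A,B,C$, write $A-C=(u',u)$ and $A+C-2B=(v',v)$. Then $|A-B|=|C-B|$ holds exactly when
$$u'v'=-uv. \tag{1}$$

Suppose our set lies on a few horizontal rows. Once we know which rows contain $A$, $B$ and $C$, the integers $u$ and $v$ are fixed. If $uv\neq0$, then up to translation each triangle on these rows is determined by a factorization of $uv$. Ruling out one factorization therefore removes a whole family of triangles, which the counting heuristic does not take into account.

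There are four kinds of solution to deal with.

1. The base may be horizontal, so that $u=0$. The apex then lies directly above or below the midpoint of the base. We tilt the grid, so that different rows can use different columns.
2. The solutions $(u',v')=(u,-v)$ and $(u',v')=(v,-u)$ exist whatever the heights of the rows. The first has a base of slope $1$, and the second has a right angle. The tilt makes simple slopes rare, and we avoid simple shapes by using carefully placed segments in place of full rows.
3. Small primes must divide some differences of heights, and they create more factorizations. We take the heights from a progression-free set modulo each small prime. Then $u$ may have many small prime factors, but $v$ usually has few, and the resulting factorizations tend to be too lopsided to fit in the grid.
4. Larger primes create factorizations too. Since there are few rows, a sieve can remove these.

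## 3 The construction

Throughout, $n$ is large, $X\ll Y$ means $X=O(Y)$, and implied constants are absolute. Choose a prime $\ell\equiv3\pmod 4$ with $\ell^{80}\le\log n\le\ell^{83}$, and put
$$R=\ell^4,\qquad K=\ell^{1/210},\qquad P=K^{20},\qquad G=K^{48},\qquad \delta=K^{11}/R .$$
We will use about $R$ segments, each of length about $\delta$ times the side of the square, and obtain $\gg Kn$ points. Call a prime *small* if it is at most $R^4$, and let
$$W=\prod_{q\text{ small}}q^{R}.$$
By Chebyshev's bound, $\log W\le 2R^5$.

### Step 1: Tilt the grid

Choose $p$ uniformly at random among the primes in $[P,2P]$ that are $1$ modulo $4$. There are $\gg P/\log P$ such primes, and all of them are small.

Write $p=\alpha^2+\beta^2$ and let $\iota\equiv\beta/\alpha\pmod p$, so that $\iota^2\equiv-1$. The map $(x,y)\mapsto(\alpha x+\beta y,\,-\beta x+\alpha y)$ is a similarity of ratio $\sqrt p$. It sends $\mathbb Z^2$ into
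$$\Lambda=\{(x,y)\in\mathbb Z^2: x\equiv \iota y \pmod p\}.$$
It is onto $\Lambda$, because both its image and $\Lambda$ have index $p$. We build our set inside $\Lambda$. Note that $p\mid x^2+y^2$ for every $(x,y)\in\Lambda$.

### Step 2: Choose approximate positions for the segments

Let $\nu$ be a nonsquare in the field $\mathbb Z[i]/(\ell)$, which has $\ell^2$ elements. The paraboloid $\{(x,y,x^2-\nu y^2)\}$ over this field has $R$ points. It meets every line at most twice, since $x^2-\nu y^2$ vanishes only at the origin.

Lift it to a set $\mathcal C\subset\mathbb Z[i]^3$, with all real and imaginary parts in $[0,\ell)$. The elements of $\mathcal C$ will index the segments. A *triple* always means an ordered triple $(a,b,c)$ of distinct elements of $\mathcal C$. For every triple, the vectors $(1,a),(1,b),(1,c)$ are linearly independent modulo $\ell$, and hence over $\mathbb C$.

Given a triple and a family $x$ indexed by elements of $\mathcal C$, write
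$$u(x)=x_a-x_c,\qquad v(x)=x_a+x_c-2x_b .$$

Let $\mathbb T=\mathbb C/\mathbb Z[i]$. Independently of $p$, choose $(\theta_0,\theta)\in\mathbb T\times\mathbb T^3$ uniformly. For $a\in\mathcal C$, let $\zeta_a=\sigma_a+i\tau_a$ be the representative of $\theta_0+a\cdot\theta$ with $\sigma_a,\tau_a\in[0,1)$. For every triple, linear independence makes the resulting homomorphism $\mathbb T^4\to\mathbb T^3$ surjective. Thus $\zeta_a,\zeta_b,\zeta_c$ are independent and uniform in the unit square.

For a real number $\lambda\ne0$, say that a triple *has slope $\lambda$* if
$$|u(\sigma)-u(\tau)/\lambda|\le5\delta\quad\text{and}\quad |v(\sigma)+\lambda v(\tau)|\le5\delta,$$
and that it *has shape $\lambda$* if
$$|u(\sigma)-\lambda v(\tau)|\le5\delta\quad\text{and}\quad |v(\sigma)+u(\tau)/\lambda|\le5\delta .$$
Both are approximate forms of (1).

**Lemma 3.1.** *For a fixed triple and fixed $\lambda$, each of these two events has probability $\ll\delta^2\min(1,1/|\lambda|)$.*

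*Proof.* Either event forces $|\lambda v(\tau)|\le3$, which has probability $\ll\min(1,1/|\lambda|)$. Now condition on $\tau_a,\tau_b,\tau_c$ and $\sigma_c$. The first inequality confines $\sigma_a$ to an interval of length $10\delta$. Given $\sigma_a$, the second confines $\sigma_b$ to an interval of length $5\delta$. ∎

**Lemma 3.2.** *With probability $1-o(1)$, the following all hold.*

- (a) *$|\zeta_a-\zeta_c|>10\delta$ whenever $a\ne c$.*
- (b) *No triple has shape $\pm d/e$ with integers $1\le d,e\le G$.*
- (c) *Every triple has $|u(\tau)|\ge R^{-4}$ and $|v(\tau)|\ge R^{-4}$.*

*Proof.* Part (c) fails with probability $\ll R^3\cdot R^{-4}$.

Consider the nonzero $m\in\mathbb Z[i]^3$ whose real and imaginary parts are at most $3G\ell$ in absolute value. For each of them, $m\cdot\theta$ is uniform in $\mathbb T$. So the probability that some such $m\cdot\theta$ lies within $10G\delta$ of zero is
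$$\ll (G\ell)^6(G\delta)^2=K^{-14}.$$
Suppose that this does not happen. Taking $m=a-c$ gives (a).

If a triple had shape $\pm d/e$ with $d,e\le G$, then the real and imaginary parts of $e\,u(\zeta)\pm id\,v(\zeta)$ would both be at most $5G\delta$ in absolute value. Modulo $\mathbb Z[i]$, this number equals $m\cdot\theta$ for
$$m=e(a-c)\pm id(a+c-2b).$$
This vector is in the range considered, and it is nonzero because $(1,a),(1,b),(1,c)$ are independent. This contradiction gives (b). ∎

### Step 3: Prescribe the heights modulo small primes

Behrend's theorem [1] says that an interval of $m$ integers has a subset of size $m^{1-o(1)}$ with no nontrivial three-term progression. Apply it to the integers in $[0,q/2)$. For every prime $q$ we get a nonempty set $A_q\subset\mathbb Z/q\mathbb Z$ with $|A_q|\gg q^{0.99}$, in which $x+y=2w$ implies $x=y=w$.

For each $a\in\mathcal C$, choose $\rho_a\in\mathbb Z/W\mathbb Z$ uniformly among the classes that reduce into $A_q$ for every small $q$. These choices are independent of each other and of Steps 1 and 2. For a fixed triple, a small prime $q$ and $1\le k\le R$, we have
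$$\mathbb P\big(q^k\mid u(\rho)\big)=|A_q|^{-1}q^{1-k},\qquad \mathbb P\big(q^k\mid v(\rho)\big)=|A_q|^{-2}q^{1-k}. \tag{2}$$
Events belonging to different primes are independent. By (2) and a union bound, with probability $1-o(1)$,
$$\text{no } u(\rho)\text{ or }v(\rho)\text{ is divisible by }q^R\text{ for any small prime }q. \tag{3}$$

A *divisor pair* of a triple is a pair $(d,e)$ of coprime positive divisors of $W$ with $d\mid u(\rho)$ and $e\mid v(\rho)$.

**Lemma 3.3.** *Fix a triple, and let $X$ be the sum of $d^{-1/4}e^{3/4}$ over its divisor pairs. Then $\mathbb E X\ll1$. Moreover, $\mathbb E\big[X\mathbf 1_{q\mid v(\rho)}\big]\ll q^{-1.23}$ for every small prime $q$.*

*Proof.* We can write $X$ as the product, over small primes, of the independent variables
$$X_q=1+\sum_{\substack{1\le k\le R\\ q^k\mid u(\rho)}}q^{-k/4}+\sum_{\substack{1\le k\le R\\ q^k\mid v(\rho)}}q^{3k/4}.$$
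By (2), the two sums have expectations $O(q^{-1.24})$ and $O(q^{-1.23})$. Hence $\prod_q\mathbb EX_q\ll1$.

The first sum is always $O(1)$, and $\mathbb P(q\mid v(\rho))\ll q^{-1.98}$. So $\mathbb E[X_q\mathbf 1_{q\mid v(\rho)}]\ll q^{-1.23}$. Multiplying by the expectations of the other factors gives the second claim. ∎

### Step 4: Delete the bad pairs and triples

Call a pair of distinct elements $a,b\in\mathcal C$ *bad* if $|\sigma_a-\sigma_b|\le\delta$ and $\rho_a\equiv\rho_b\pmod p$. Call a triple *bad* if it has a divisor pair $(d,e)$ for which one of the following holds:

- (i) the triple has shape $\pm d/e$, and $\max(d,e)>G$;
- (ii) the triple has slope $\pm d/e$, and $p\mid d^2+e^2$;
- (iii) the triple has slope $\pm d/e$, and $p\mid v(\rho)$.

**Lemma 3.4.** *The expected total number of bad pairs and bad triples is $O(R/K^2)$.*

*Proof.* The expected number of bad pairs is $\ll R^2\delta P^{-0.99}=RK^{-8.8}$.

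Now fix a triple, and write $M=\max(d,e)$. Considering the cases $d\le e$ and $d>e$ separately shows that
$$\min(1,e/d)\le d^{-1/4}e^{3/4}M^{-1/2}.$$
By Lemma 3.1, the triple has slope or shape $\pm d/e$ with probability $\ll\delta^2d^{-1/4}e^{3/4}M^{-1/2}$. Recall that $p$, $\zeta$ and $\rho$ are independent. Summing over $(d,e)$ with Lemma 3.3, we find that (i) has probability $\ll\delta^2G^{-1/2}$ and (iii) has probability $\ll\delta^2P^{-1.23}$.

For (ii), the integer $d^2+e^2$ has at most $\log(2M^2)/\log P$ prime factors in $[P,2P]$, and it has none unless $2M^2\ge P$. Therefore, for all $d$ and $e$,
$$M^{-1/2}\,\mathbb P(p\mid d^2+e^2)\ll P^{-5/4}\log P .$$
So (ii) has probability $\ll\delta^2P^{-5/4}\log P$.

All three bounds are $O(\delta^2K^{-24})$. The expected number of bad triples is thus $\ll R^3\delta^2K^{-24}=R/K^2$. ∎

By Markov's inequality, we can fix $p$, $\zeta$ and $\rho$ so that the conclusions of Lemma 3.2 and (3) hold, and there are at most $R/2$ bad pairs and triples in total. Delete one element from each of them. This leaves a set $I\subset\mathcal C$ with $|I|\ge R/2$ that contains no bad pair and no bad triple.

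### Step 5: Choose the exact heights

Put $N=\lfloor n\sqrt p/3\rfloor$. Since $n\le N\le n^2$, we have
$$R^{20}\le\log N\le R^{21}.$$
The next lemma deals with the primes that are not small. Its proof is in Appendix A.

**Lemma 3.5.** *There are integers $y_a$, for $a\in I$, satisfying*
$$N\tau_a\le y_a<N\tau_a+N/R^6,\qquad y_a\equiv\rho_a\pmod W, \tag{4}$$
*such that the following holds for every triple in $I$. If $d,e$ are positive integers with*
$$d\mid u(y),\qquad e\mid v(y),\qquad d\le\sqrt{2N},\qquad R^{-5}\le d/e\le R^5,$$
*then $d$ and $e$ both divide $W$.*

By (4) and Lemma 3.2(c), every triple in $I$ satisfies
$$|u(y)|,\ |v(y)|\ge \frac{N}{2R^4}. \tag{5}$$
In particular, the heights $y_a$ are distinct. Define
$$S_a=\{(x,y_a)\in\Lambda: N\sigma_a\le x<N(\sigma_a+\delta)\},\qquad S=\bigcup_{a\in I}S_a .$$

### Step 6: Check the construction

*Proof of Theorem 1.1.* Each $S_a$ is an arithmetic progression with difference $(p,0)$ and at least $\lfloor\delta N/p\rfloor$ terms. Hence
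$$|S|\gg \frac{R\delta N}{p}\gg\frac{K^{11}n}{\sqrt P}=Kn\ge n(\log n)^{1/17430}.$$
There are at most $R\le\log n$ progressions. The set $S$ lies in $[0,2N)^2$, so its preimage under the similarity of Step 1 has diameter less than $2\sqrt2N/\sqrt p<n$. A translate of that preimage therefore lies in $[n]^2$.

It remains to consider distinct points $A\in S_a$, $B\in S_b$, $C\in S_c$ with $|A-B|=|C-B|$, and to show that $a=b=c$.

**Case 1: $a=c\ne b$.** The first coordinate of $B$ is the average of those of $A$ and $C$. This gives $|\sigma_a-\sigma_b|\le\delta$. It also gives $2\iota y_b\equiv2\iota y_a\pmod p$, so $\rho_a\equiv\rho_b\pmod p$. Thus $a,b$ is a bad pair, a contradiction.

**Case 2: $a=b\ne c$, or symmetrically $c=b\neq a$.** In the first situation, $|A-B|<\delta N$. The points $B$ and $C$ lie within $2\delta N$ of $N\zeta_b$ and $N\zeta_c$ respectively. So Lemma 3.2(a) gives $|C-B|>6\delta N$, a contradiction.

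**Case 3: $a,b,c$ are distinct.** As in Section 2, write $A-C=(u',u)$ and $A+C-2B=(v',v)$, so that $u=u(y)$ and $v=v(y)$. By (1) and (5), all four numbers are nonzero, and we may define
$$\lambda_1=\frac{u}{u'}=-\frac{v'}{v},\qquad \lambda_2=-\frac{u}{v'}=\frac{u'}{v}.$$
Write $\lambda_j=\pm d_j/e_j$ in lowest terms. These formulas show that $d_j\mid u$ and $e_j\mid v$. Since $|u'|,|v'|\le4N$, they also show, by (5), that
$$\frac1{8R^4}\le|\lambda_j|\le8R^4 .$$

The numbers $u'/N$ and $v'/N$ are within $2\delta$ of $u(\sigma)$ and $v(\sigma)$. The numbers $u/N$ and $v/N$ are within $2R^{-6}$ of $u(\tau)$ and $v(\tau)$. As $16R^{-2}\le\delta$, the triple has slope $\lambda_1$ and shape $\lambda_2$.

Next, $d_1=|u|/\gcd(u,u')$, while $d_2$ divides both $u$ and $u'$. Hence $d_1d_2\le|u|\le2N$, and we can pick $j$ with $d_j\le\sqrt{2N}$. By Lemma 3.5, both $d_j$ and $e_j$ divide $W$. So $(d_j,e_j)$ is a divisor pair of the triple.

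If $j=2$, then Lemma 3.2(b) forces $\max(d_2,e_2)>G$, and the triple is bad by (i).

If $j=1$, then $(v',v)=h(\mp d_1,e_1)$ for some integer $h$. This vector belongs to $\Lambda$, so $p\mid h^2(d_1^2+e_1^2)$. Either $p\mid d_1^2+e_1^2$, or $p$ divides $h$ and hence $v$. So the triple is bad by (ii) or (iii).

Both possibilities contradict the choice of $I$. ∎

## 4 Concluding remarks

The only isosceles triangles in our set are flat, and they all lie in one direction. They cannot be removed by passing to a subset without losing the gain. Each progression has $n^{1-o(1)}$ terms, and by the Kelley–Meka theorem [7] its progression-free subsets have density at most $\exp(-(\log n)^{c'})$ for some $c'>0$. This loss exceeds any power of $\log n$.

The gain $K$ is a fixed power of the number of segments. It is only logarithmic in $n$ because Steps 3 and 5 need a grid whose side is exponential in a power of that number. A comparable construction with $n^{\varepsilon}$ segments would give a power gain for both $f$ and $g$, confirming Erdős's speculation. We do not know whether one exists.

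**Question 4.1.** Is $g(n)\le n(\log n)^{O(1)}$? Is $f(n)/n$ bounded?

## Appendix A. A proof of Lemma 3.5

Put $k=R^4$ and $Z=N^{1/(10k)}$. Since $\log N\ge R^{20}$ and $\log W\le2R^5$, we have $Z>W^2$ and $W=N^{o(1)}$.

Call a prime *medium* if it lies in $(R^4,Z]$. Call a positive integer *rough* if all its prime factors exceed $Z$; in particular, $1$ is rough. Let $\Omega$ be the set of $y\in\mathbb Z^I$ satisfying (4). Call $y\in\Omega$ *clean* if, for every triple in $I$, neither $u(y)$ nor $v(y)$ is divisible by a medium prime. We will show that clean vectors exist and that most of them have the required property.

**Counting clean vectors.** For a medium prime $q$, let $E_q$ be the set of vectors in $(\mathbb Z/q\mathbb Z)^I$ at which one of the forms $u,v$ vanishes. Let $\gamma_q$ be its density. There are at most $2R^3$ forms, so $\gamma_q\le2R^3/q\le1/2$. Put
$$\mu=\sum_{q\text{ medium}}\gamma_q,\qquad V=\prod_{q\text{ medium}}(1-\gamma_q),\qquad H=\Big(\frac{N}{R^6W}\Big)^{|I|}.$$
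Then $\mu\ll R^3\log\log N\ll R^3\log R$, and $V\ge\exp(-2\mu)$.

**Claim.** *Fix a triple $(a,b,c)$ in $I$ and rough integers $d,e\le N^{0.6}$. The number of clean $y\in\Omega$ with $d\mid u(y)$ and $e\mid v(y)$ is $(1+o(1))VH/(de)$, uniformly in these choices.*

*Proof.* Let $D$ be a product of at most $k$ distinct medium primes, so that $D\le N^{0.1}$. Prescribe $y$ modulo $D$, and count the $y\in\Omega$ in this class with $d\mid u(y)$ and $e\mid v(y)$.

Choose first the coordinates other than $y_a$ and $y_b$, then $y_a$, and finally $y_b$. Since $e$ is odd, the Chinese remainder theorem confines these to single classes modulo $WD$, $WDd$ and $WDe$ respectively. Each modulus is at most $WN^{0.7}$, and each coordinate ranges over an interval of length $N/R^6$. There are at most $R$ coordinates, so the count is
$$\big(1+O(N^{-1/4})\big)\frac{H}{de\,D^{|I|}} .$$
Summing over classes modulo $D$, the number of such $y$ that reduce into $E_q$ for every $q\mid D$ is
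$$\big(1+O(N^{-1/4})\big)\frac H{de}\prod_{q\mid D}\gamma_q. \tag{6}$$

Let $s_j$ be the $j$th elementary symmetric function of the numbers $\gamma_q$, so that $s_j\le\mu^j/j!$. By the Bonferroni inequalities and (6), the number we want is
$$\frac H{de}\Big(\sum_{j<k}(-1)^js_j+O\big(s_k+N^{-1/4}\exp(\mu)\big)\Big).$$
The same inequalities, applied to independent events of probabilities $\gamma_q$, give $\sum_{j<k}(-1)^js_j=V+O(s_k)$.

Finally, $\mu=o(k)$, so $s_k\le(3\mu/k)^k\le\exp(-k)=o(V)$. Also $\mu=o(\log N)$, so $N^{-1/4}\exp(\mu)=o(V)$. ∎

Taking $d=e=1$ shows that there are $(1+o(1))VH$ clean vectors.

**Discarding the failures.** Suppose that a clean $y$ fails the conclusion of Lemma 3.5 for some triple and some $d,e$. By cleanness and (3), we can write $d=d_0d_*$ and $e=e_0e_*$, where $d_0,e_0$ divide $W$ and $d_*,e_*$ are rough. The failure means that $d_*$ and $e_*$ are not both $1$. As $R^5\le W$, we have
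$$W^{-2}\le d_*/e_*\le W^2 .$$
Since $Z>W^2$, both $d_*$ and $e_*$ must exceed $Z$. Both are at most $W^2\sqrt{2N}\le N^{0.6}$, so the Claim applies to them.

We use the standard sieve bound that, for $x\ge Z\ge2$, there are $O(x/\log Z)$ rough integers up to $x$ [11, Chapter III.6]. It implies that the rough integers greater than $Z$ in any interval $[x,2x]$ have reciprocal sum $O(1/\log Z)$.

The possible values of $d_*$ are covered by $O(\log N)$ such intervals. For each $d_*$, the possible values of $e_*$ are covered by $O(\log W)$ of them. Summing the Claim over all triples and all pairs $(d_*,e_*)$, we see that the proportion of clean vectors that fail is
$$\ll R^3\cdot\frac{\log N}{\log Z}\cdot\frac{\log W}{\log Z}\ll\frac{R^{16}}{\log N}\le R^{-4}.$$
This is less than $1$ for large $n$, so some clean $y$ has the required property. ∎
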